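# Optimal Exploration for Latent State Decoding in Block MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the decoding function of an episodic Block MDP with $n$ contexts from $\lambda n$ transitions. Jedra, Lee, Proutière and Yun (2023) bounded the error exponent under uniform exploration up to a constant factor, and left adaptive exploration open. We determine the exact exponent $I^\star$ over all history-dependent exploration rules. A polynomial-time algorithm that knows neither the latent dynamics nor the emissions misclassifies at most $ne^{-\lambda(I^\star-\varepsilon)}+o(1)$ contexts on average. A matching local minimax lower bound holds with high probability, up to the exact recovery threshold $\lambda I^\star=\log n$. The exponent solves a variational problem that couples the contexts, because an action informs the learner about both the context it leaves and the context it reaches. We evaluate it for fixed behavior policies, and in examples showing the gain from adaptivity and the cost of this coupling.

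## 1 Introduction

A learner facing a large observation space can plan efficiently once it knows which observations behave alike. Block MDPs (BMDPs) formalize this situation. Each of $n$ observable contexts belongs to one of a few latent states, and the dynamics depend on the current context only through its latent state. The statistical task is to recover this assignment.

Jedra et al. (2023) studied the task under uniformly random actions, with $\lambda\to\infty$ transitions per context. Their Theorem 1 bounds the error rate from below through a rate function of Kullback–Leibler (KL) type. Their Theorem 3 attains that rate function multiplied by a constant, which in their proof is below $10^{-3}$. For adaptive exploration, they give a preliminary lower bound and outline, without analysis, an algorithm that tracks an occupancy measure on latent states and actions. Two questions remain. (i) What is the exact error exponent when the learner chooses its actions? (ii) How should it choose them?

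The difficulty is that an action has two roles. It tests the current context. It also determines which transitions enter the other contexts, and these transitions carry information too. A context can be given the actions that suit it best only if few other contexts receive such treatment.

**Contributions.**

*1. The exact exponent*

(a) We define a rate function $I^\star$ and prove that no exploration and decoding algorithm has a better exponent (Theorem 1). No stability condition is imposed on the algorithm.

(b) We give a polynomial-time algorithm with exponent $I^\star-\varepsilon$ that changes its policy a bounded number of times (Theorem 2). Together the two results locate the exact recovery threshold.

*2. The value of adaptivity*

(a) For a fixed behavior policy, $I^\star$ is an explicit divergence of Chernoff–Hellinger type (Theorem 3). This gives the sharp constant in the setting of Jedra et al. Adaptivity gains a factor $O(A)$ over uniform exploration, where $A$ is the number of actions, and this order is attained.

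(b) We solve two adaptive examples (Theorem 4). The first shows that the occupancy measure does not determine the exponent. The second shows that decoding all contexts is strictly harder than testing a single one in the best environment.

## 2 Models and Objectives

### 2.1 Episodic block MDPs

There are $n$ contexts, forming a set $\mathcal X$, a set $\mathcal S$ of $S\ge2$ latent states, and a set $\mathcal A$ of $A$ actions. A BMDP $\Phi=(p,q,f)$ moves from $x$ to $y$ under action $a$ with probability
$$p(f(y)\mid f(x),a)\,q(y\mid f(y)).$$
Here $f:\mathcal X\to\mathcal S$ is the decoding function and $q(\cdot|s)$ is a distribution on $f^{-1}(s)$.

The learner runs $T$ episodes of length $H\ge2$, each started at a uniform context. It sees $N=T(H-1)$ transitions $(x_t,a_t,y_t)$, and we put $\lambda=N/n$. We write $\mathcal P(\cdot)$ for the set of distributions on a finite set. "W.h.p." means with probability tending to one as $n\to\infty$.

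### 2.2 Exploration and decoding

Fix a compact convex set $\mathcal R\subseteq\mathcal P(\mathcal A)$ containing a law $\rho^\circ$ of full support. An *algorithm* selects $\rho_t\in\mathcal R$ as a function of an internal random seed and of everything observed so far, including $x_t$. The action $a_t$ is then drawn from $\rho_t$. Free exploration is the case $\mathcal R=\mathcal P(\mathcal A)$. The setting of Jedra et al. is $\mathcal R=\{\text{uniform}\}$.

The algorithm finally outputs $\hat f$. Its number of errors is
$$|\mathcal E|=\min_\sigma|\mathcal E_\sigma|,\qquad \mathcal E_\sigma=\{x:\hat f(x)\ne\sigma(f(x))\},$$
where $\sigma$ ranges over the permutations of $\mathcal S$.

### 2.3 Assumptions

The *type* of $x$ is the pair $(f(x),\,nq(x|f(x)))$. We write a type as $\theta=(s_\theta,w_\theta)$ and call $w_\theta$ its weight. The distance between types is $\mathbf 1\{s_\theta\neq s_{\theta'}\}+|w_\theta-w_{\theta'}|$. We write $\theta\not\sim\theta'$ when $s_\theta\ne s_{\theta'}$.

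A *profile* $\mathfrak p=(p,\alpha,\Theta)$ consists of a latent kernel, a compact set $\Theta$ of possible types, and a law $\alpha$ on $\Theta$ such that $\int w_\theta\mathbf 1\{s_\theta=s\}\,d\alpha=1$ for every $s$. It is *finite* if $\Theta=\operatorname{supp}\alpha$ is finite.

**Assumption 1 (Asymptotics).** $S,A,p$ are fixed, $\lambda\to\infty$, and either $H$ is fixed or $H\to\infty$. The sequence of BMDPs *has profile* $\mathfrak p$: the empirical law of its types converges weakly to $\alpha$, and the largest distance from a type to $\Theta$ tends to zero.

**Assumption 2 ($\eta$-regularity).** All entries of $p$ are at least $1/\eta$, and all weights in $\Theta$ lie in $[1/\eta,\eta]$.

**Assumption 3 (Identifiability).** There are no states $i\ne j$ and $c>0$ such that $p(s|i,a)=p(s|j,a)$ and $p(i|s,a)=c\,p(j|s,a)$ for all $(s,a)$.

All profiles below are identifiable and regular. Assumption 3 is the condition $I(\Phi)>0$ of Jedra et al. By compactness, any sequence satisfying their assumptions has a profile along a subsequence, with $\Theta=\mathcal S\times[1/\eta,\eta]$ for some $\eta$. The choice $\Theta=\operatorname{supp}\alpha$ describes sequences without outlying emission probabilities.

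The distance between two profiles is the largest of $\|p-p'\|_\infty$, the Prokhorov distance between $\alpha$ and $\alpha'$, and the Hausdorff distance between $\Theta$ and $\Theta'$.

## 3 Fundamental Lower Bound under Adaptive Exploration

We first define the rate function for a finite profile. Put
$$\kappa_\theta(s,a)=w_\theta\,p(s_\theta|s,a),$$
so that a given context of type $\theta$ is entered from $(s,a)$ with probability $\kappa_\theta(s,a)/n$.

For fixed $H$, transitions have stages $h=1,\dots,H-1$, and we set $\beta=1/(H-1)$ and $b_h=\mathbf 1\{h<H-1\}$. For $H\to\infty$, we use a single stage with $\beta=0$ and $b_h=1$.

**Designs.** A design prescribes what typical contexts play.

**Definition 1.** A *design* $D$ consists of:

- a number $J$ of equal batches, with endpoints $\tau_k=k/J$;
- finitely many groups $g$, each with a type $\theta_g$ and a mass $\alpha_g>0$, where the groups of type $\theta$ have total mass $\alpha(\theta)$;
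- an action law $\rho_{g,k,h}\in\mathcal R$ for each group, batch and stage.

Write $s_g=s_{\theta_g}$. The design determines occupancies $m_k=(m_{k,h})_h$ and departure rates $r_{g,k,h}$ through
$$
m_{k,h}(s,a)=\sum_{g:\,s_g=s}\alpha_g r_{g,k,h}\rho_{g,k,h}(a),\qquad
r_{g,k,1}=\beta,\qquad
r_{g,k,h+1}=\sum_{s,a}m_{k,h}(s,a)\kappa_{\theta_g}(s,a). \tag{1}
$$
For $H\to\infty$, drop the index $h$ and replace the middle equation by $\sum_{s,a}m_k(s,a)=1$. Then $m_k$ is the unique stationary law of a chain on $\mathcal S\times\mathcal A$. We write $m(\tau)=m_k$ for $\tau\in(\tau_{k-1},\tau_k]$.

Let $\mathrm{kl}(x,y)=x\log(x/y)-x+y$. A typical member of group $g$ gathers evidence against type $\theta$ at the rate
$$
K_{g,k}(\theta)=\sum_{h,s,a}m_{k,h}(s,a)\,\mathrm{kl}\big(\kappa_{\theta_g}(s,a),\kappa_\theta(s,a)\big)
+\sum_{h,a}r_{g,k,h}\rho_{g,k,h}(a)\,\mathrm{KL}\big(p(\cdot|s_g,a)\,\|\,p(\cdot|s_\theta,a)\big). \tag{2}
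$$
Let $\bar K_g(\tau)\in\mathbb R^\Theta$ be the integral of this piecewise constant rate over $[0,\tau]$.

**The value of individual attention.** For $u\in\mathcal P(\Theta)$, define
$$
\bar\kappa_u=\prod_\theta\kappa_\theta^{u_\theta},\qquad
\psi_\rho(u)=\sum_{a,s'}\rho(a)\prod_\theta p(s'|s_\theta,a)^{u_\theta},\qquad
\psi(u)=\min_{\rho\in\mathcal R}\psi_\rho(u),
$$
$$
\Gamma_u(s,a,b)=\sum_\theta u_\theta\kappa_\theta(s,a)-\psi(u)^b\,\bar\kappa_u(s,a),
$$
$$
G(u;m)=\sum_{h,s,a}m_h(s,a)\Gamma_u(s,a,b_h)+\beta\big(1-\psi(u)\big). \tag{3}
$$
Let $G^\rho$ be the same expression with $\psi_\rho$ in place of $\psi$. Extend $G$ to $\mathbb R^\Theta$ by Euclidean projection onto the simplex. Let $V_D$ be the viscosity solution, backward in time, of
$$
\partial_\tau V+G(\nabla_cV;m(\tau))=0,\qquad V(1,c)=\min_{\theta\not\sim\theta'}\max(c_\theta,c_{\theta'}). \tag{4}
$$

To interpret (4), think of $\lambda c_\theta$ as the negative log-likelihood of type $\theta$ for one context. Then $V_D(\tau,c)-\min c$ is the error exponent obtainable if, from time $\tau$ on, the actions at this context serve it alone while the population follows $D$.

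**The rate function.** We set
$$
\boxed{\;I(D)=\min_g\ \min_{0\le\tau\le1}V_D\big(\tau,\bar K_g(\tau)\big),\qquad I^\star(\mathfrak p)=\sup_D I(D).\;} \tag{5}
$$
Thus a design is judged by the worst moment at which one of its contexts could stop looking typical.

**Proposition 1.** For each $\eta$, the function $I^\star$ is Lipschitz on finite $\eta$-regular profiles. Every $\eta$-regular profile is a limit of finite $2\eta$-regular profiles, so $I^\star$ extends by continuity to all profiles.

**Theorem 1.** Let $\mathfrak p$ be a profile and $\varepsilon>0$. Suppose that $\lambda\to\infty$ and $\lambda(I^\star(\mathfrak p)+\varepsilon)\le\log n$. For every algorithm, even one that knows $\mathfrak p$, there is a sequence of BMDPs with profile $\mathfrak p$ along which, w.h.p.,
$$|\mathcal E|>n\exp\big(-\lambda(I^\star(\mathfrak p)+\varepsilon)\big).$$

The condition on $\lambda$ says only that the right-hand side is at least one. Theorem 1 is proved in Appendix C for finite profiles. Appendix E proves Proposition 1 and the general case.

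## 4 Exploration and Decoding Algorithms

### 4.1 Algorithms

The learner knows $n,S,A,T,H,\eta,\mathcal R$ and the regime of $H$. It is told either that $\Theta=\operatorname{supp}\alpha$ or that $\Theta=\mathcal S\times[1/\eta,\eta]$. It does not know $p,q,f$ or $\alpha$.

Fix an accuracy $\delta\in(0,1)$. The learner stores a finite list of finite $2\eta$-regular profiles, at Hausdorff distance less than $\delta/4$ from the class of profiles of the announced kind. For each listed profile $\mathfrak p'$ it stores a design with $I(D)\ge I^\star(\mathfrak p')-\delta$. This design is subdivided into sufficiently many batches, which does not change $I(D)$. It comes with lookup tables $u_k^+:\mathbb R^{\Theta'}\to\mathcal P(\Theta')$, constructed in Lemma 2. None of these objects depends on $n$.

**Initial clustering step.** A vanishing share of the budget gives rough estimates. Below, $C$ is a constant depending on $\eta$.

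> **Algorithm 1 (Initial clustering).**
> 1. Play $\rho^\circ$ for $n\sqrt\lambda+O(1)$ transitions. Let $N_a(x,y)$ count the transitions $(x,a,y)$, and put $\hat B_a=nN_a/(\sqrt\lambda\,\rho^\circ(a))$.
> 2. Find the matrix with entries in $[0,C]$ nearest to $\hat B_a$ in the semidefinite relaxation of the $\infty\to1$ norm. Take its best rank-$S$ approximation and clip the entries to $[1/C,C]$.
> 3. Give each context two vectors: its rows in these matrices, concatenated over $a$, and likewise its columns. Divide each vector by its average entry. Cluster the resulting pairs by a constant-factor $S$-means algorithm, obtaining $\phi:\mathcal X\to\mathcal S$.
> 4. Let $\hat p$ be the empirical kernel between the clusters of $\phi$. Let $\hat w_x$ be $n$ times the share of $x$ among the arrivals in its cluster. The estimated type of $x$ is $(\phi(x),\hat w_x)$.

A listed profile $(p',\alpha',\Theta')$ *fits* if it passes three tests:

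- (a) $\|\hat p-p'\|_\infty\le\delta/2$.
- (b) All but $n/\log\lambda$ estimated types are within $\delta/2$ of $\Theta'$.
- (c) The contexts can be assigned to the groups of its design, at most $\lceil\alpha_gn\rceil$ to group $g$, so that all but $\delta n/2$ have estimated type within $\delta/2$ of their group's type.

Test (c) is a bipartite matching problem.

**Adaptive step.** From now on $N$ and $\lambda$ refer to the remaining transitions, which changes them by a factor $1-o(1)$. For a finite profile $(p,\alpha,\Theta)$, define the likelihood factors and costs of $x$ by
$$
\ell_t^x(\theta)=e^{-w_\theta\mathbf 1\{\phi(y_t)=s_\theta\}/n}\;
\kappa_\theta(\phi(x_t),a_t)^{\mathbf 1\{y_t=x\}}\;
p(\phi(y_t)|s_\theta,a_t)^{\mathbf 1\{x_t=x\}}, \tag{6}
$$
$$
\Delta_k^x(\theta)=-\frac1\lambda\sum_{t\text{ in batch }k}\log\ell_t^x(\theta),\qquad c_k^x=\sum_{i\le k}\Delta_i^x.
$$

> **Algorithm 2 (Follow the design, then flag).**
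> 1. Select the fitting profile with the largest $I^\star$, with its design and an assignment $g(x)$ from test (c). If none fits, output $\phi$.
> 2. For $k=1,\dots,J$, run batch $k$ as follows.
>    - At an unflagged context $x$ in stage $h$, play $\rho_{g(x),k,h}$.
>    - At a flagged context $x$, play a law $\rho\in\mathcal R$ minimizing $\psi_\rho(u_k^+(c_{k-1}^x))$.
>    - After the batch, flag $x$ permanently if $\|c_k^x-c_k^x(\theta_{g(x)})\mathbf 1-\bar K_{g(x)}(\tau_k)\|_\infty>C_0\delta$, with $C_0$ from Lemma 3.
> 3. Output $\hat f(x)=s_\theta$ for a type $\theta$ minimizing $c_J^x(\theta)$.

### 4.2 Performance guarantees

**Theorem 2.** For every $\eta$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. Algorithms 1 and 2 run in time polynomial in $n$ and $N$. Along every sequence satisfying Assumptions 1–3 with a profile $\mathfrak p$ of the announced kind, for all large $n$,
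$$
\mathbb E|\mathcal E|\le n\exp\big(-\lambda(I^\star(\mathfrak p)-\varepsilon)\big)+e^{-n/2}.
$$

The proof is in Appendix E. Theorems 1 and 2 immediately give the following.

**Corollary 1 (Exact recovery).** Let $T(H-1)\sim c\,n\log n$ with $c>0$. If $cI^\star>1$, the algorithm with $\delta$ small enough achieves $\mathbb E|\mathcal E|\to0$. If $cI^\star<1$, every algorithm makes $n^{\Omega(1)}$ errors w.h.p. along some sequence with profile $\mathfrak p$.

### 4.3 Sketches of the proofs

For the upper bound, few contexts are flagged, so the population follows the design. By (5), a context still has value nearly $I(D)$ when it is flagged. Misclassifying it then forces a mean-one martingale to reach nearly $e^{\lambda I(D)}$.

For the lower bound, we show that every algorithm approximately realizes some design. That design is random, and the algorithm could change it in response to a difficult context. A second moment argument shows that, for each of finitely many designs, many difficult contexts appear whenever that design is realized. A resampling inequality turns their posterior uncertainty into errors.

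## 5 The Value of Adaptive Exploration

Let $[\theta,\theta']$ be the set of distributions supported on $\{\theta,\theta'\}$. Let $m^\rho$ be the occupancy (1) when every context plays $\rho$.

**Theorem 3 (Fixed behavior policy).** If $\mathcal R=\{\rho\}$ with $\rho$ of full support, then $I^\star$ equals
$$
I_\rho=\min_{\theta\not\sim\theta'\in\Theta}\ \max_{u\in[\theta,\theta']}G^\rho(u;m^\rho)>0.
$$
Under free exploration, $\sup_\rho I_\rho\le I^\star\le\eta^3A\,I_{\rm unif}$.

**Theorem 4 (Two adaptive examples).** Consider free exploration with equal clusters and uniform emissions, and let $\Theta=\operatorname{supp}\alpha$.

(i) Let $S=2$ and $p(1|s,a)=\frac12+\gamma z_{s,a}$, with $z$ fixed and not identically zero. As $\gamma\to0$,
$$
I^\star=\gamma^2\Big[\max_a z_{1,a}^2+\max_a z_{2,a}^2+\tfrac12\max_a(z_{1,a}-z_{2,a})^2\Big]+O(\gamma^3).
$$
The exponent $I_\rho$ has the same expansion with each maximum replaced by a $\rho$-average.

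(ii) Let $H=2$, $S=4$, $A=2$, $v=(\frac32,\frac12,\frac12,\frac12)$, and
$$
4p(\cdot|s,1)=(v_s,v_s,2-v_s,2-v_s),\qquad
4p(\cdot|s,2)=(\tfrac12,\tfrac12,\mu_+,\mu_-),\quad \mu_\pm=\tfrac32\pm\gamma.
$$
Put $\chi=\max_{t\in[0,1]}\{t\mu_++(1-t)\mu_--\mu_+^t\mu_-^{1-t}\}$. For all small $\gamma>0$,
$$
I^\star=\Big(\frac1\chi+\frac1{\log3}\Big)^{-1}<\chi=\sup_DV_D(0,0).
$$

Both theorems are proved in Appendix F. In (i), if only one action has $z_{\cdot,a}\ne0$, then $I^\star/I_{\rm unif}\to A$.

Now take two actions with $z_{\cdot,1}=(1,1)$ and $z_{\cdot,2}=(1,-1)/\sqrt2$. Every fixed law gives $2\gamma^2$ to leading order, whereas $I^\star\sim3\gamma^2$. The design attaining this plays action 1 everywhere, and only flagged contexts play action 2. Fixed laws close to action 1 have nearly the same occupancy, so matching an occupancy measure is not enough.

In (ii), states 1 and 2 can be separated only by playing action 1 at them. Each such play withholds information from states 3 and 4. The minimum over $\tau$ in (5) therefore cannot be dropped.

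## 6 Related Work

**Structure recovery in block models.** The closest work is Jedra et al. (2023), which builds on the block Markov chains of Sanders, Proutière and Yun (2020). Van Vuren et al. (2025) refine its analysis under uniform exploration and derive regret bounds, without identifying the exact exponent.

The lower bound of Jedra et al. concerns a fixed instance and a restricted class of algorithms, with alternatives of arbitrary emission probability. Ours concerns all algorithms and the instances sharing a profile. The two rate functions therefore need not be ordered.

For stochastic block models, sharp thresholds and exponents appear in Abbe and Sandon (2015), Yun and Proutière (2016) and Gao et al. (2018). The Chernoff–Hellinger form of Theorem 3, and the practice of refining a rough clustering by likelihoods, come from this literature. Our initialization uses Grothendieck's inequality in the manner of Guédon and Vershynin (2016).

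**Adaptive clustering.** Yun and Proutière (2019) and Ariu et al. (2024) let the learner choose which pairs or items to query. In a BMDP the contexts arrive through the dynamics, and only the actions can be chosen.

**Controlled testing.** Nitinawarat, Atia and Veeravalli (2013) show that adaptivity can improve the fixed-budget exponent of a single multi-hypothesis test. Komiyama, Tsuchiya and Honda (2022) characterize fixed-budget exponents in best arm identification by batched games. Vijayan (2025) treats a single active test through differential games and PDEs. Equation (4) follows that viewpoint, and we do not claim it as new for a single test. Our contribution is the coupled problem (5) and its matching bounds.

Lemma 2 is a form of the extremal shift of Krasovskii and Subbotin (1988). Changes of measure guided by such value functions are used by Dupuis and Wang (2007). The truncated second moment method is standard in sparse detection (Ingster, 1997).

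## 7 Conclusion and Future Work

We have determined the optimal decoding exponent and the exact recovery threshold of regular BMDPs, under both fixed and adaptive exploration. Three limitations remain. The numbers of states and actions are fixed. The stored tables can be very large as functions of $\varepsilon$. Above the exact recovery threshold, we do not determine the best decay rate of the failure probability.

---

**Conventions for the appendices.** In Appendices A–C and E, constants $C$ and $O(\cdot)$ depend only on $\eta,S,A$, and on $H$ when it is fixed. They do not depend on $|\Theta|$, $\delta$, $J$ or the design. Terms $o(\cdot)$ refer to $n\to\infty$ with all of these fixed, and $n$ is always large. Profiles are $2\eta$-regular, and BMDPs satisfy the same bounds with $4\eta$.

## A Properties of the Value Function

Fix a finite profile and a design. Write $V=V_D$ and $G_k=G(\cdot;m_k)$. By the inequality of arithmetic and geometric means, $0\le G_k\le C_1$ for a constant $C_1$. Also, $G_k$ is $L$-Lipschitz, with $L$ independent of the design.

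We use the following classical facts (Crandall and Lions, 1983; Bardi and Capuzzo-Dolcetta, 1997, Chapter III). For an $L$-Lipschitz function $G$ and Lipschitz initial data, the equation $\partial_rv=G(\nabla v)$ has a unique Lipschitz viscosity solution. If a Lipschitz subsolution is at most a Lipschitz supersolution at time $0$ on the closed ball of radius $Lr$ around $c$, then the same inequality holds at $(r,c)$.

We apply these facts batch by batch, with time reversed. Comparison shows that $V$ is nondecreasing in $c$ and that $V(\tau,c+t\mathbf 1)=V(\tau,c)+t$. Hence $V$ is 1-Lipschitz in $c$ for the sup norm. Since (4) holds almost everywhere, $V$ is nonincreasing and $C_1$-Lipschitz in $\tau$. In particular $V(\tau,c)\ge\min c$ and $0\le I^\star\le C_1$.

**Lemma 1.** For every $\rho\in\mathcal R$,
$$
V(\tau,c)\ge\min_{\theta\not\sim\theta'}\max_{u\in[\theta,\theta']}\Big\{u\cdot c+\int_\tau^1G^\rho(u;m(t))\,dt\Big\}, \tag{7}
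$$
$$
V(\tau,c)\le\min_{\theta\not\sim\theta'}\Big\{\max(c_\theta,c_{\theta'})+\int_\tau^1\max_{u\in[\theta,\theta']}G(u;m(t))\,dt\Big\}. \tag{8}
$$

*Proof.* Each function in braces in (8) has its spatial subgradients in $[\theta,\theta']$. It is therefore a supersolution, and it dominates the terminal data.

For (7), fix one $u_i$ for each pair, and take the minimum of the corresponding functions. Within a batch these functions are affine. The supergradients of their minimum in $(\tau,c)$ are convex combinations $(-\sum_i t_iG^\rho(u_i),\sum_it_iu_i)$. The function $G^\rho$ is concave, being affine minus a positive combination of exponentials of linear forms. Thus
$$G\Big(\sum_it_iu_i\Big)\ge G^\rho\Big(\sum_it_iu_i\Big)\ge\sum_it_iG^\rho(u_i),$$
and the minimum is a subsolution. It lies below the terminal data. Comparison, followed by optimization of the $u_i$, gives (7). ∎

**Lemma 2 (Tracking).** For $\nu>0$ there are maps $u_k^\pm:\mathbb R^\Theta\to\mathcal P(\Theta)$, constant on the cells of a grid, with the following property. Let $c_k=c_{k-1}+\Delta_k$ be any sequence, and put $u_k=u_k^\pm(c_{k-1})$. Then for $j\le l$,
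$$
\pm\Big\{V(\tau_l,c_l)-V(\tau_j,c_j)-\sum_{j<k\le l}\Big[u_k\cdot\Delta_k-\frac{G_k(u_k)}J\Big]\Big\}
\ge-\nu-\frac1\nu\Big(\frac{L^2}J+\sum_k\|\Delta_k\|_2^2\Big).
$$

*Proof.* Let $V^+(\tau,c)=\max_z\{V(\tau,z)-\|z-c\|_2^2/(2\nu)\}$. Then $0\le V^+-V\le\nu/2$, and $V^+$ is 1-Lipschitz for the sup norm.

Let $z$ be a maximizer at $(\tau_{k-1},c)$, and put $u=(z-c)/\nu$. For every vector $e$,
$$V(\tau_{k-1},z+e)-V(\tau_{k-1},z)\le u\cdot e+\|e\|_2^2/(2\nu).$$
Small positive coordinate vectors $e$ give $u\ge0$. Taking $e=\pm t\mathbf 1$ gives $\sum_\theta u_\theta=1$.

Let $v$ maximize $V(\tau_k,z+v)-u\cdot v$ over $\|v\|_2\le L/J$. Comparison with the affine solution of slope $u$ gives
$$V(\tau_k,z+v)\ge V(\tau_{k-1},z)+u\cdot v-G_k(u)/J.$$
Use $z+v$ as a candidate in the definition of $V^+(\tau_k,c+\Delta)$ and expand the square. This yields
$$
V^+(\tau_k,c+\Delta)\ge V^+(\tau_{k-1},c)+u\cdot\Delta-\frac{G_k(u)}J-\frac{\|v-\Delta\|_2^2}{2\nu}.
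$$
Define $u_k^+(c)$ as the vector $u$ belonging to a grid point within $\nu/(4J)$ of $c$. This costs at most $\nu/(2J)$ per step. Summing over $k$ proves the claim with the sign $+$.

For the sign $-$, use $V^-(\tau,c)=\min_z\{V(\tau,z)+\|z-c\|_2^2/(2\nu)\}$, put $u=(c-z)/\nu$, and take a minimizing $v$. Negative coordinate vectors now give $u\ge0$. The other inequalities reverse, and the quadratic errors change sign. ∎

## B Concentration and Likelihood Ratios in BMDPs

Fix a finite profile $(p,\alpha,\Theta)$, a design, and $\delta\in(0,1)$. The data come from an arbitrary algorithm run on a BMDP $(p^\circ,q,f)$, with types $\theta_x^\circ$ and $\|p-p^\circ\|_\infty\le\delta$. The map $\phi$ in (6) is fixed before the first batch.

A batch consists of $N/J+O(1)$ consecutive transitions, forming whole episodes if $H$ is fixed. A *draw* is an episode start or a transition. We write $N(Y)$ for the number of draws that produce a context in $Y$.

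### B.1 The population

Let $\bar\rho_{x,k,h}\in\mathcal R$ be the average of $\rho_t$ over the departures from $x$ at stage $h$ of batch $k$. If there are none, it may be chosen freely.

Given an assignment $g(x)$ to groups, say that $x$ *conforms* in batch $k$ if $\theta_x^\circ$ is within $\delta$ of $\theta_{g(x)}$ and $\|\bar\rho_{x,k,h}-\rho_{g(x),k,h}\|_1\le\delta$ for all $h$. Let $\hat m^\phi_{k,h}(s,a)$ be $J/N$ times the number of transitions at stage $h$ of batch $k$ with $(\phi(x_t),a_t)=(s,a)$.

**Lemma 3.** There are a constant $C_0$ and an event $\Omega$ of probability at least $1-e^{-n}$, depending on the design only through $J$, on which the following hold.

First, $N(Y)=o(N)$ whenever $|Y|=o(n)$.

Second, suppose that $\phi=f$ on all but $o(n)$ contexts, that the group frequencies are within $\delta$ of $(\alpha_g)$ in $\ell_1$, and that all but $\delta n$ contexts conform in batch $k$. Then:

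1. The batch is *on schedule*, meaning that $\|\hat m_k^\phi-m_k\|_1\le C_0\delta$.
2. All but $o(n)$ of the conforming contexts satisfy
$$\|\Delta_k^x-\Delta_k^x(\theta_{g(x)})\mathbf 1-K_{g(x),k}/J\|_\infty\le C_0\delta/J.$$

*Proof.* For each context and batch, consider three kinds of counts: starts, arrivals from a given $(h,s,a)$, and departures with a given $(h,a,f(y_t))$. Subtract from each count the sum of its conditional probabilities.

For any one such count, a signed sum over the contexts is a martingale with $O(N)$ bounded increments. Apply Azuma's inequality and a union bound over the $2^n$ sign vectors. With probability at least $1-e^{-n}$, the absolute deviations, summed over $x$, are $O(n\sqrt\lambda)$ for every count and batch. This is the event $\Omega$. It implies the first claim, since each draw produces a given context with conditional probability at most $C/n$.

Fix $k$, write $\hat m=\hat m_k^f$, and divide the counts of each context by $\lambda/J$. Let $\hat r_{x,h}$ be its normalized number of departures at stage $h$. Put $\kappa_x^\circ(s,a)=nq(x|f(x))p^\circ(f(x)|s,a)$. Up to errors whose absolute values average to $o(1)$ over $x$, the three counts equal
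$$
\beta,\qquad \hat m_h(s,a)\kappa_x^\circ(s,a),\qquad \hat r_{x,h}\,\bar\rho_{x,k,h}(a)\,p^\circ(s'|f(x),a). \tag{9}
$$

For fixed $H$, departures at stage 1 are starts, and departures at stage $h+1$ are arrivals at stage $h$. For $H\to\infty$, departures and arrivals agree except for $o(N)$ draws. Sum the last count in (9) over each latent state. Since all but $\delta n$ contexts conform, $\hat m$ satisfies (1) up to $O(\delta)$.

For fixed $H$, induction on $h$ gives $\|\hat m-m_k\|_1=O(\delta)$. For $H\to\infty$, (1) is the stationarity equation of a kernel of the form $p(s'|s,a)\rho'(a'|s')$. This kernel contracts total variation by a factor at most $1-1/(2\eta)$, so the same bound holds. Replacing $f$ by $\phi$ affects $o(N)$ draws, which proves 1.

By Markov's inequality, for all but $o(n)$ contexts the errors in (9) are $o(1)$, and replacing $f$ by $\phi$ affects $o(\lambda)$ of their transitions. For such a conforming context, with $g=g(x)$, formula (6) gives
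$$
J\Delta_k^x(\theta)=\sum_{h,s,a}m_{k,h}\big[\kappa_\theta-\kappa_{\theta_g}\log\kappa_\theta\big]
-\sum_{h,a,s'}r_{g,k,h}\rho_{g,k,h}(a)\,p(s'|s_g,a)\log p(s'|s_\theta,a)+O(\delta).
$$
Subtracting the same expression at $\theta_g$ proves 2. ∎

### B.2 Tilted likelihoods

Let $b_t=0$ for the last transition of an episode and $b_t=1$ otherwise. For $u\in\mathcal P(\Theta)$, define on a transition
$$
\tilde\ell_t^x(u)=\prod_\theta\ell_t^x(\theta)^{u_\theta}\cdot
e^{\Gamma_u(\phi(x_t),a_t,b_t)/n}\;\psi(u)^{b_t\mathbf 1\{y_t=x\}}\;\psi_{\rho_t}(u)^{-\mathbf 1\{x_t=x\}}.
$$
On a start, put $\ell_t^x=1$ and $\tilde\ell_t^x(u)=e^{(1-\psi(u))/n}\psi(u)^{\mathbf 1\{x\text{ is drawn}\}}$. When $u$ is the point mass at $\theta$, we have $\tilde\ell_t^x(u)=\ell_t^x(\theta)$ exactly.

We always use a vector $u=u_k^x$ chosen before batch $k$, and we put $\tilde\Delta_k^x=-\lambda^{-1}\sum_{t\text{ in batch }k}\log\tilde\ell_t^x(u)$.

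In a batch, the starts at $x$ and the non-final arrivals at $x$ together match the departures from $x$, up to one. Consequently, in an on-schedule batch,
$$
\tilde\Delta_k^x=u\cdot\Delta_k^x-\frac{G_k(u)}J+\frac1\lambda\sum_{t\text{ in batch }k:\ x_t=x}\log\frac{\psi_{\rho_t}(u)}{\psi(u)}+O(\delta/J). \tag{10}
$$
Every term in the sum is nonnegative.

**Lemma 4.** Let $1/n\le\xi<1$. Suppose that $\|p-p^\circ\|_\infty\le\xi$ and that $\phi\ne f$ on at most $\xi n$ contexts. Let $Y$ consist of one or two contexts, each with a type $\theta_x^*\in\Theta$ within $\xi$ of $\theta_x^\circ$. Put $R_t=\prod_{x\in Y}\tilde\ell_t^x/\ell_t^x(\theta_x^*)$. Then $1/C\le R_t\le C$, and
$$
\sum_t\big|\log\mathbb E[R_t\mid\text{past}]\big|\le C\Big[\xi\big(\lambda+N(Y)\big)+\frac{N(\{\phi\ne f\})}n\Big].
$$
Here the past includes $x_t$ and $\rho_t$, but not $a_t$.

*Proof.* Boundedness follows from regularity. Take $Y=\{x\}$ and write $\kappa_*=\kappa_{\theta_x^*}$. There are four cases.

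- On a start, the conditional mean is $e^{(1-\psi)/n}(1+(\psi-1)/n)=1+O(n^{-2})$.
- Suppose $x_t\ne x$ and $\phi(x_t)=f(x_t)$. Given $a_t$, the probability of $y_t=x$ is $(\kappa_*+O(\xi))/n$, and $\phi(y_t)$ has law $p(\cdot|f(x_t),a_t)+O(\xi)$. The conditional mean is therefore
$$
1+\frac1n\Big[\Gamma_u-\sum_\theta u_\theta\kappa_\theta+\kappa_*+\kappa_*\Big(\frac{\psi^{b_t}\bar\kappa_u}{\kappa_*}-1\Big)+O(\xi)\Big]=1+O(\xi/n).
$$
- If $x_t\ne x$ is mislabeled, the mean is $1+O(1/n)$.
- If $x_t=x$, averaging over $a_t$ and $y_t$ gives $1+O(\xi)$, by the definition of $\psi_{\rho_t}$.

For two contexts, use $RR'-1=(R-1)+(R'-1)+(R-1)(R'-1)$. A factor is $1+O(1/n)$ unless the draw involves its context. Hence the last product has mean $O(1/n)$ on a departure from $Y$ and $O(n^{-2})$ on any other draw. Summing over draws completes the proof. ∎

### B.3 Tame contexts

Call $x$ *tame* if it is drawn at most $M\lambda$ times in total and at most $\zeta\lambda$ times in each batch.

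Every law used below draws a given context with conditional probability at most $C/n$. In $N'$ draws, that context then appears at least $i$ times with probability at most $(eCN'/(ni))^i$. We can therefore fix a constant $M$ such that, for every $\zeta>0$ and all large $J$,
$$
\mathbb P(x\text{ is not tame})\le(J+1)e^{-C_1\lambda}. \tag{11}
$$

For a tame context, $\|\Delta_k^x\|_\infty$ and $|\tilde\Delta_k^x|$ are at most $C(\zeta+1/J)$, and $\sum_k\|\Delta_k^x\|_\infty\le C$. Thus $\sum_k\|\Delta_k^x\|_2^2\le C|\Theta|(\zeta+1/J)$.

Given $\delta$ and the profile, take $\nu=\delta$. Choose $\zeta\le\delta$ small and then $J\ge1/\delta$ large, so that (11) holds and the error in Lemma 2 is at most $2\delta$. These choices work for all designs with $J$ batches.

Combine Lemma 2 with (10). If $x$ is tame and batches $j+1,\dots,l$ are on schedule, the choice $u_k^x=u_k^-(c_{k-1}^x)$ gives, whatever the actions,
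$$
V(\tau_l,c_l^x)-V(\tau_j,c_j^x)\le\sum_{j<k\le l}\tilde\Delta_k^x+C\delta. \tag{12}
$$
The choice $u_k^x=u_k^+(c_{k-1}^x)$ gives, provided the laws played at $x$ minimize $\psi_\rho(u_k^x)$,
$$
V(\tau_l,c_l^x)-V(\tau_j,c_j^x)\ge\sum_{j<k\le l}\tilde\Delta_k^x-C\delta. \tag{13}
$$

## C Proof of Theorem 1 for Finite Profiles – Lower Bound

Take $\delta$ to be a sufficiently small multiple of $\min(\varepsilon,1)$, and choose $\zeta,J$ as in Section B.3.

**The prior.** Draw $\theta_x=(f(x),w_x)$ independently from $\alpha$. Set $q(x|f(x))=w_x/W_{f(x)}$, where $W_s=\sum_{f(x)=s}w_x$. If a cluster is empty, which is exponentially unlikely, define the data arbitrarily.

Independently of everything else, draw a uniform set $U$ of $\lceil n/\lambda^3\rceil$ contexts. Let $\phi=f$ outside $U$ and $\phi=1$ on $U$. The algorithm sees neither $U$ nor $\phi$.

Since $\lambda=O(\log n)$, w.h.p. the type frequencies outside $U$ are within $\lambda^{-3}$ of $\alpha$ in $\ell_1$. We work on this event. Then $W_s=n(1+O(\lambda^{-3}))$, whatever the types in $U$.

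Call $x\in U$ *clean* if it is tame, no transition joins it to a member of $U$ (itself included), and $N(U)\le n/\lambda$. Under any law as in Section B.3, the expected number of joining transitions is $O(\lambda^{-2})$, and $\mathbb EN(U)=O(n/\lambda^2)$. Hence $x$ is clean with probability $1-o(1)$.

**The likelihood of a clean context.** As a function of the types, the likelihood of the data is proportional to
$$\prod_tp(f(y_t)|f(x_t),a_t)\,w_{y_t}/W_{f(y_t)}.$$
Fix all types except $\theta_x=\theta$, and suppose that $x$ is clean. The numerator factors involving $x$ are exactly the last two factors of (6).

Let $W_s'$ be $W_s$ without the contribution of $x$. Arrivals at other contexts contribute the factor $(1+w_\theta/W'_{s_\theta})^{-N_\theta}$, up to a factor free of $\theta$. Here $N_\theta$ counts those arrivals in state $s_\theta$. The logarithm of this factor is $-w_\theta N_\theta/n+O(\lambda^{-2})$, and $N_\theta$ differs from $\#\{t:\phi(y_t)=s_\theta\}$ by at most $n/\lambda$. The at most $M\lambda$ arrivals at $x$ have denominators $n(1+O(\lambda^{-3}))$. Therefore, uniformly,
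$$
\frac{\mathbb P(\text{data}\mid\theta_x=\theta,\ \theta_{-x})}{\mathbb P(\text{data}\mid\theta_x=\theta',\ \theta_{-x})}=(1+o(1))\,e^{-\lambda[c_J^x(\theta)-c_J^x(\theta')]}. \tag{14}
$$

**Step 1: every algorithm realizes a design.** Round each $\bar\rho_{x,k,h}$ to a fixed finite $\delta$-net of $\mathcal R$. The *pattern* of $x$ is $\theta_x$ together with these rounded laws. Let $M_0$ be the number of possible patterns, and put $M_1=\lceil8M_0/\delta\rceil$.

Let $\mathcal D$ be the finite family of designs whose groups are distinct patterns, with each $\alpha_g$ a multiple of $\alpha(\theta_g)/M_1$.

Within each type, round the relative pattern frequencies down to multiples of $1/M_1$, and give the remainder to the most frequent pattern. This defines a random design $\hat D\in\mathcal D$. Assign each context to its pattern. At most $\delta n/8$ contexts have a pattern of mass zero, and we assign them arbitrarily.

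W.h.p., Lemma 3 applies to $\hat D$ in every batch, both with $\phi$ and with $f$. In particular, all batches are on schedule for $\hat D$. Moreover, each group of $\hat D$ is the pattern of at least $c_0n$ contexts, where $c_0=\min\alpha/(2M_1)$.

For every $D\in\mathcal D$, fix a group $g$ and an index $j$ with $V_D(\tau_j,\bar K_g(\tau_j))\le I^\star+C\delta$. They exist by (5) and Lipschitz continuity. Put
$$\mathrm{gap}_k^x=V_D(\tau_k,c_k^x)-\min_\theta c_k^x(\theta)\ge0.$$
Call $x\in U$ *active for $D$* if $\mathrm{gap}_j^x\le I^\star+C_2\delta$, where $C_2$ is a sufficiently large constant.

Apply Lemma 3 with $f$ to the chosen group of $\hat D$, recalling that $\min_\theta\bar K_g(\tau_j)(\theta)=0$. At least $c_0n/2$ contexts have gap at most $I^\star+C\delta$ when their costs are computed with $f$. This set is independent of $U$. For a clean context, replacing $f$ by $\phi$ changes the costs by $o(1)$. Hence
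$$
\text{w.h.p., at least }c_0|U|/4\text{ contexts are active for }\hat D. \tag{15}
$$

**Step 2: a change of measure.** Fix a deterministic $D\in\mathcal D$. For an active $x$, call batch $k$ *tilted* if $k>j$ and all earlier batches were on schedule for $D$. An inactive context has no tilted batches. Whether a batch is tilted is known before it starts.

Use $u_k^x=u_k^-(c_{k-1}^x)$ in tilted batches, and define
$$
\Lambda_k^x=\sum_\theta\alpha(\theta)e^{-\lambda c_k^x(\theta)},\qquad
Z_x=\mathbf 1\{x\text{ clean}\}\prod_{k\text{ tilted}}e^{-\lambda\tilde\Delta_k^x}\,\frac{\Lambda_{k-1}^x}{\Lambda_k^x}.
$$
Note that $-\lambda^{-1}\log\Lambda_k^x=\min c_k^x+o(1)$.

Suppose that $x$ is active and clean, and that all batches up to some $l\ge j$ are on schedule. By (12), the product up to batch $l$ is at most
$$
\exp\big(\lambda[I^\star+C\delta-\mathrm{gap}_l^x]\big). \tag{16}
$$
At most one tilted batch is off schedule, and it contributes at most $e^{C\delta\lambda}$. Since $|U|\ge e^{\lambda(I^\star+\varepsilon)}/\lambda^3$, we always have
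$$
Z_x\le e^{\lambda(I^\star+C\delta)}=o(|U|). \tag{17}
$$

**Step 3: two moments.** Condition on the seed, on $U$ and on the types outside $U$. We claim that, uniformly in $x\ne y\in U$,
$$
\mathbb EZ_x=1+o(1),\qquad\mathbb E[Z_xZ_y]=1+o(1). \tag{18}
$$

To prove the second relation, condition also on the types in $U\setminus\{x,y\}$. The variables $Z_x,Z_y$ are functions of the data, because $\phi$ does not involve the types in $U$. Fix $\theta_0\in\Theta$, and let $\mathbb P_0$ be the law of the data when $\theta_x=\theta_y=\theta_0$. Applying (14) twice and averaging over the two types gives
$$
\mathbb E[Z_xZ_y]=(1+o(1))\,\mathbb E_0\Big[\prod_{z\in\{x,y\}}Z_z\,\Lambda_J^z\,e^{\lambda c_J^z(\theta_0)}\Big].
$$

For a clean $z$, the quantity $Z_z\Lambda_J^z$ is a product over batches. A tilted batch contributes $e^{-\lambda\tilde\Delta_k^z}$. Any other batch contributes
$$
\frac{\Lambda_k^z}{\Lambda_{k-1}^z}=\sum_\theta\pi_{k-1}^z(\theta)e^{-\lambda\Delta_k^z(\theta)},\qquad
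\pi_{k-1}^z(\theta)=\frac{\alpha(\theta)e^{-\lambda c_{k-1}^z(\theta)}}{\Lambda_{k-1}^z}.
$$
In such a batch, let $u_k^z$ be the point mass at a type drawn from $\pi_{k-1}^z$, using independent auxiliary randomness. The last expectation then equals
$$\mathbb E_0\Big[\mathbf 1\{x,y\text{ clean}\}\prod_tR_t\Big],$$
with $R_t$ as in Lemma 4 and $\theta_x^*=\theta_y^*=\theta_0$.

The product $\prod_tR_t/\mathbb E_0[R_t\mid\text{past}]$ is the density of a probability law $\mathbb Q$. Lemma 4 applies with $\xi=O(\lambda^{-3})$, so the product of the denominators is $1+o(1)$ when $x$ and $y$ are clean. The expectation is therefore $(1+o(1))\,\mathbb Q(x,y\text{ clean})$.

Since $1/C\le R_t\le C$, the law $\mathbb Q$ draws each context with conditional probability at most $C/n$. Thus $\mathbb Q(x,y\text{ clean})\to1$. The same argument with one context completes the proof of (18).

By (17) and (18), $\sum_{x\in U}Z_x$ has mean $(1+o(1))|U|$ and variance $o(|U|^2)$. So w.h.p. it equals $(1+o(1))|U|$ for all $D\in\mathcal D$ simultaneously, and in particular for $\hat D$. Inactive contexts contribute at most one each. By (15), w.h.p. for $\hat D$,
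$$
\sum_{x\text{ active}}Z_x\ge c_0|U|/8. \tag{19}
$$

**Step 4: from uncertainty to errors.** Put
$$\omega_x=1-\max_s\mathbb P(f(x)=s\mid\text{data},\text{seed},\theta_{-x}).$$
For any $s$, one of the two types attaining $V(1,c_J^x)$ has a latent state different from $s$. By (14), a clean context therefore satisfies $\omega_x\ge\frac12(\min\alpha)e^{-\lambda\,\mathrm{gap}_J^x}$. Combining this with (16) for $l=J$ and with (19), we get, w.h.p.,
$$
\sum_x\omega_x\ge e_1:=ne^{-\lambda(I^\star+\varepsilon/2)}.
$$

Let $e_0=ne^{-\lambda(I^\star+\varepsilon)}\ge1$, and fix a permutation $\sigma$. Resample $\theta_x$ from its conditional law given the data, the seed and the other types. This preserves the joint law. It increases $|\mathcal E_\sigma|$ by at most one, and it puts $x$ in $\mathcal E_\sigma$ with conditional probability at least $\omega_x$. Hence
$$
\mathbb E\Big[\mathbf 1\{|\mathcal E_\sigma|\le e_0\}\sum_x\omega_x\Big]
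\le\sum_x\mathbb P\big(x\in\mathcal E_\sigma,\ |\mathcal E_\sigma|\le e_0+1\big)\le e_0+1.
$$
It follows that $\mathbb P(|\mathcal E|\le e_0)\le S!\,(e_0+1)/e_1+o(1)\to0$.

Finally, the overall type frequencies are w.h.p. within $o(1)$ of $\alpha$. For each $n$, we can therefore choose a realization of the types with this property for which the conditional probability of $|\mathcal E|\le e_0$ tends to zero. The resulting sequence has profile $\mathfrak p$. ∎

## D Initial Clustering

**Lemma 5.** With probability at least $1-e^{-n}$, after a relabeling of $\mathcal S$, both $\|\hat p-p\|_\infty$ and the average distance between estimated and true types are $O(\lambda^{-1/8})$. Here the constants may also depend on $p$ and $\rho^\circ$.

*Proof.* Let $\sqrt\lambda\,r_x$ be the sum of the conditional probabilities of drawing $x$, over the draws followed by an action in Algorithm 1. Then $r_x$ is bounded above and below by positive constants. Put
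$$B_a(x,y)=r_x\,nq(y|f(y))\,p(f(y)|f(x),a).$$
This matrix has rank at most $S$ and entries in $[1/C,C]$.

For sign vectors $v,v'$, apply Azuma's inequality to $\sum_tv(x_t)\mathbf 1\{a_t=a\}v'(y_t)$ and to $\sum_tv(x_t)$, each centered by its conditional means. A union bound over the sign vectors gives, with probability at least $1-e^{-n}$,
$$
\|\hat B_a-B_a\|_{\infty\to1}=O(n^2\lambda^{-1/4})\quad\text{for all }a. \tag{20}
$$

By Grothendieck's inequality, the semidefinite relaxation is within a factor 2 of this norm (Alon and Naor, 2006). So the difference $F$ between the bounded matrix found in step 2 and $B_a$ also obeys (20). Its entries are bounded, and hence
$$
\|F\|_{\rm op}^4\le\sum_{x',y'}F(x',y')\sum_{x,y}F(x,y')F(x,y)F(x',y)\le Cn^2\|F\|_{\infty\to1}.
$$
The rank-$S$ approximation is within $2\|F\|_{\rm op}$ of $B_a$ in operator norm, and the difference has rank at most $2S$. Its squared Frobenius error is thus $O(n^2\lambda^{-1/8})$. Clipping does not increase this error. The normalization in step 3 increases it by at most a constant factor.

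The normalized rows and columns of the matrices $B_a$ depend only on the latent state of the context. By Assumption 3 and the linear size of the clusters, they form $S$ points at mutual squared distance $\Omega(n)$.

A constant-factor $S$-means solution is computable in polynomial time (Kanungo et al., 2004). By the triangle inequality, its assigned centers have total squared distance $O(n^2\lambda^{-1/8})$ from the true points. So all but $O(n\lambda^{-1/8})$ contexts have their center within a third of the minimum separation from their true point. Each of the $S$ true points then has its own center, and $\phi$ makes $O(n\lambda^{-1/8})$ errors.

Finally, (20) controls all block sums of $\hat B_a$, and its column sums in $\ell_1$. The ratios in step 4 are exact when computed from $B_a$ and $f$, and their denominators have order $n^2$ in this normalization. The bounds on $\hat p$ and $\hat w$ follow. ∎

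## E Proofs of Theorem 2 and Proposition 1 – Adaptive Decoding

We first prove a statement that involves $I^\star$ only at finite profiles.

**Proposition 2.** Suppose that the true profile $\mathfrak p$ either has $\Theta=\operatorname{supp}\alpha$, or has $\Theta$ within Hausdorff distance $\delta/4$ of every listed type set. Suppose also that every relabeling of $\mathfrak p$ is at distance less than $\delta/4$ from a listed profile with rate at least $I_0$. Then, for large $n$,
$$\mathbb E|\mathcal E|\le ne^{-\lambda(I_0-C\delta)}+e^{-n/2}.$$

*Proof.* Condition on an outcome of Algorithm 1 satisfying Lemma 5, and relabel $\mathcal S$ accordingly.

*The selected profile.* A listed profile at distance less than $\delta/4$ from $\mathfrak p$ fits. Tests (a) and (b) follow from Lemma 5, Markov's inequality and $\lambda^{-1/8}=o(1/\log\lambda)$.

For test (c), the empirical law of the estimated types converges to $\alpha$. The coupling characterization of the Prokhorov distance gives a fractional assignment with the required property. Integrality of flows then gives an integral one. The selected design therefore has $I(D)\ge I_0-\delta$.

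For the selected profile, the kernel is within $\delta$ of the true kernel. All but $(\delta/2+o(1))n$ contexts are *well assigned*, meaning that their true type is within $\delta$ of their group's type.

Moreover, every true type $\theta_x^\circ$ is within $\delta$ of some selected type $\theta_x^*$. This is immediate under the second hypothesis on $\Theta$. Under the first, compactness of $\operatorname{supp}\alpha$ shows that $\Omega(n)$ true types lie within $\delta/8$ of $\theta_x^\circ$, uniformly in $x$. One of these is estimated within $\delta/8$ and is not an exception in test (b), which proves the claim. Since $\delta<1$, the type $\theta_x^*$ has latent state $f(x)$.

*The schedule.* Work on the event $\Omega$ of Lemma 3. We show by induction that each batch is on schedule, and that all but $o(n)$ well-assigned contexts satisfy conclusion 2 of that lemma in every batch so far.

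Suppose this holds before batch $k$. Summing conclusion 2 shows that these contexts are unflagged, so they conform in batch $k$. Fewer than $\delta n$ contexts fail to conform, and Lemma 3 gives the induction step. On $\Omega$ we also have $N(\{\phi\ne f\})=o(N)$.

*One context.* Fix any $x$, well assigned or not, and write $g=g(x)$. While $x$ is unflagged, let $u_k^x$ be the point mass at $\theta_g$. Afterwards, let $u_k^x=u_k^+(c_{k-1}^x)$. Let $j$ be the batch after which $x$ is flagged, with $j=J$ if it never is.

Suppose that $\Omega$ holds and $x$ is tame. At time $j-1$ the deviation in the flagging rule is at most $C_0\delta$, and one batch changes it by at most $C\delta$. By (5),
$$
V(\tau_j,c_j^x)\ge c_j^x(\theta_g)+I(D)-C\delta=\sum_{k\le j}\tilde\Delta_k^x+I(D)-C\delta.
$$
Inequality (13) extends this to
$$
V(1,c_J^x)\ge\sum_{k\le J}\tilde\Delta_k^x+I(D)-C\delta.
$$

If $\hat f(x)\ne f(x)$, the minimizing type and $\theta_x^*$ have different latent states. Then $V(1,c_J^x)\le c_J^x(\theta_x^*)$. With $R_t$ from Lemma 4, it follows that
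$$
\prod_tR_t=\exp\Big(\lambda\Big[c_J^x(\theta_x^*)-\sum_k\tilde\Delta_k^x\Big]\Big)\ge e^{\lambda(I(D)-C\delta)}.
$$
Lemma 4 with $\xi=\delta$ shows that the mean-one variable $\prod_tR_t/\mathbb E[R_t\mid\text{past}]$ satisfies the same bound with a larger $C$. By Markov's inequality and (11),
$$
\mathbb P(\hat f(x)\ne f(x),\ \Omega)\le e^{-\lambda(I(D)-C\delta)}+(J+1)e^{-C_1\lambda}.
$$
Sum over $x$, recall that $I(D)\le C_1$, and add $2ne^{-n}$ for the failure events of Lemmas 3 and 5. ∎

**Proof of Proposition 1.** Let $\mathfrak p,\mathfrak p'$ be finite profiles at distance less than $\delta/4$, with $\delta<1$. Run the algorithm with the relabelings of $\mathfrak p'$ as its list and with $\lambda\sim\log\log n$.

By Proposition 2, it has exponent at least $I^\star(\mathfrak p')-C\delta$ along every sequence with profile $\mathfrak p$. By Appendix C, its exponent is at most $I^\star(\mathfrak p)+\delta$ along some such sequence. Thus $I^\star(\mathfrak p')\le I^\star(\mathfrak p)+C\delta$. Symmetry and boundedness of $I^\star$ give the Lipschitz property.

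To approximate a general profile, move $\alpha$ to a fine finite net of $\Theta$, and give every net point a small positive mass. Then rescale the weights within each latent state to restore the normalization. The scaling factors tend to one as the net and the added masses shrink, and $p$ is unchanged. ∎

**Proof of Theorem 2.** The class of $\eta$-regular profiles is totally bounded, so the list of Section 4.1 exists. By Proposition 1, Proposition 2 applies with $I_0=I^\star(\mathfrak p)-C\delta$. Take $\delta$ to be a small multiple of $\min(\varepsilon,1)$.

The costs of a tame context stay in a bounded box, so the tables $u_k^+$ are needed on finitely many grid cells only. Outside that box they may be defined arbitrarily. The remaining operations are semidefinite programming to inverse-polynomial accuracy, low-rank approximation, approximate $S$-means, matching and counting. All run in polynomial time. ∎

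**Proof of Theorem 1 for general profiles.** Take finite profiles $\mathfrak p_i\to\mathfrak p$ with the same kernel and with $I^\star(\mathfrak p_i)\le I^\star(\mathfrak p)+\varepsilon/2$. Apply Appendix C to $\mathfrak p_i$, with $I^\star(\mathfrak p)+\varepsilon-I^\star(\mathfrak p_i)$ in place of $\varepsilon$. This gives a sequence $(\Phi_n^i)_n$ with profile $\mathfrak p_i$ along which the required bound holds w.h.p. If $i(n)\to\infty$ slowly enough, the sequence $\Phi_n^{i(n)}$ has profile $\mathfrak p$ and retains the bound. ∎

## F Proofs of Theorems 3 and 4 – Explicit Exponents

We use the following identity, valid for $x,t>0$:
$$
\sum_\theta u_\theta\,\mathrm{kl}(x,\kappa_\theta)-x\log t=\mathrm{kl}(x,t\bar\kappa_u)+\sum_\theta u_\theta\kappa_\theta-t\bar\kappa_u. \tag{21}
$$
We also split (3) into an incoming and an outgoing part:
$$
G=G^{\rm in}+\Big(\beta+\sum_{h,s,a}b_hm_h\bar\kappa_u\Big)(1-\psi),\qquad
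G^{\rm in}=\sum_{h,s,a}m_h\Big(\sum_\theta u_\theta\kappa_\theta-\bar\kappa_u\Big). \tag{22}
$$
Taking $t=1$ in (21) shows that $u\cdot K_{g,k}\ge G^{\rm in}(u;m_k)$ for every design.

### F.1 Proof of Theorem 3

Both $I^\star$ and $I_\rho$ are continuous in the profile, so it suffices to prove the identity and the inequalities for finite profiles.

Consider the design in which every group plays $\rho$. By Jensen's inequality,
$$
\sum_a\rho(a)\sum_\theta u_\theta\,\mathrm{KL}\big(p(\cdot|s_g,a)\,\|\,p(\cdot|s_\theta,a)\big)\ge-\log\psi_\rho(u).
$$
By (1), $\sum_hr_{g,k,h}=\beta+\sum_{h,s,a}b_hm_h^\rho\kappa_{\theta_g}$. Apply (21) with $t=\psi_\rho^{b_h}$, and use $-\log\psi_\rho\ge1-\psi_\rho$ for the term in $\beta$. This gives $u\cdot K_{g,k}\ge G^\rho(u;m^\rho)$.

By (7), the design has value at least $I_\rho$, for every $\mathcal R$ containing $\rho$. If $\mathcal R=\{\rho\}$, every design has occupancy $m^\rho$, and (8) gives $I(D)\le V_D(0,0)\le I_\rho$.

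If $G^\rho$ vanished at the midpoint of a pair, (22) would force equal entry rates and equal exit laws. This contradicts Assumption 3. Compactness of $\Theta$ therefore gives $I_\rho>0$.

Under uniform actions, each latent state has probability at least $1/\eta$ at every stage. So every occupancy satisfies $m\le\eta A\,m^{\rm unif}$. The mass of each stage does not depend on the design, $\bar\kappa_u\in[\eta^{-2},\eta]$, and $1-\psi\le A(1-\psi_{\rm unif})$. By (22), $G(u;m)\le\eta^3A\,G^{\rm unif}(u;m^{\rm unif})$. The last claim follows from (8). ∎

### F.2 Proof of Theorem 4(i)

Put $z_{\rm in}=\sum_s\max_az_{s,a}^2$ and $z_{\rm out}=\frac12\max_a(z_{1,a}-z_{2,a})^2$. Then $z_{\rm out}\le z_{\rm in}$.

The two entry rates are $1\pm2\gamma z_{s,a}$, and each latent state has occupancy $\frac12+O(\gamma)$. For $u=(t,1-t)$, a Taylor expansion of (22) gives, uniformly in $t$ and $m$,
$$
G(u;m)=t(1-t)\gamma^2\Big[8\sum_{h,s,a}m_h(s,a)z_{s,a}^2+4z_{\rm out}\Big]+O(\gamma^3).
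$$
By (8), $I^\star\le\gamma^2(z_{\rm in}+z_{\rm out})+O(\gamma^3)$.

For the reverse inequality, let each type $s$ always play an action maximizing $z_{s,a}^2$, and take $u=(\frac12,\frac12)$. Then $G(u;m)=\gamma^2(z_{\rm in}+z_{\rm out})+O(\gamma^3)$. The first sum in (2) gives $u\cdot K_{g,k}\ge2\gamma^2z_{\rm in}-O(\gamma^3)$, which is at least $G(u;m)-O(\gamma^3)$. Apply (7) with $\rho$ minimizing $\psi_\rho(u)$.

The formula for $I_\rho$ follows from Theorem 3 and the same expansion with $\psi_\rho$. ∎

### F.3 Proof of Theorem 4(ii)

Identify the four types with the four states. Since $H=2$, every departure rate equals one and $G=G^{\rm in}+1-\psi$. Put $I_0=(1/\chi+1/\log3)^{-1}$.

*Upper bound.* Types 1 and 2 have identical entry rates, and identical exit laws under action 2. Under action 1, their exit laws have KL divergence $\frac12\log3$ in either direction. Taking $\tau=1$ in (5), each group of type 1 or 2 must play action 1 with time-averaged probability at least $2I(D)/\log3$. These groups have total mass $\frac12$. So action 2 has time-averaged occupancy at most $1-I(D)/\log3$.

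Types 3 and 4 have identical exit laws, and their entry rates differ only under action 2. The maximum of $G$ on $[3,4]$ is therefore $\chi$ times the occupancy of action 2. By (8),
$$I(D)\le V_D(0,0)\le\big(1-I(D)/\log3\big)\chi.$$
Hence $I(D)\le I_0$ and $V_D(0,0)\le\chi$.

*Lower bound.* We use (7) with $\rho$ equal to action 1. Call a pair *crossing* if it has one type in $\{1,2\}$ and one in $\{3,4\}$. The entry rates of a crossing pair differ by at least $1-\gamma$ for every $(s,a)$. So there is a $c_1>0$, independent of the design and of small $\gamma$, that bounds three quantities from below:

- $G^{\rm in}$ at the midpoint of a crossing pair;
- $K_{g,k}(\theta)$ when $(\theta_g,\theta)$ is crossing;
- $G^\rho$ at the midpoint of $(1,2)$, which equals $1-\sqrt3/2$.

Let $\tau_0$ be a rational number slightly above $2I_0/\log3$. Types 1 and 2 play action 1 until time $\tau_0$ and action 2 afterwards. Types 3 and 4 always play action 2. At any point $(\tau,\bar K_g(\tau))$, the pairs in (7) contribute as follows.

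- A crossing pair contributes at least $c_1$, because $u\cdot K_{g,k}\ge G^{\rm in}$.
- The pair $(3,4)$ contributes at least $(1-\tau_0/2)\chi$, for the same reason.
- The pair $(1,2)$ contributes at least $c_1$ if $\theta_g\in\{3,4\}$. Otherwise it contributes at least $(1-\tau_0)c_1$ for $\tau\le\tau_0$. For $\tau\ge\tau_0$ it contributes at least $\frac{\tau_0}2\log3\ge I_0$, by taking $u$ to be the point mass at the other type.

As $\gamma\to0$, both $\chi$ and $I_0$ tend to zero, so the terms involving $c_1$ exceed $\chi$. Letting $\tau_0$ decrease to $2I_0/\log3$ gives $I^\star\ge I_0$.

Finally, for the design that always plays action 2, (7) gives $V_D(0,0)\ge\min(c_1,\chi)=\chi$. ∎
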